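# Curvature Thresholds for Reusing a Ball in the Inertial Relaxed CQ Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** The inertial relaxed CQ algorithm of Kitkuan and Muangchoo replaces the level set of a $\mu$-strongly convex function by a ball with curvature parameter $\beta$, and takes two self-adaptive steps toward that same ball. We ask how far $\beta$ may exceed $\mu$. Let $\varepsilon=\beta/\mu-1>0$, and allow $k\ge2$ steps with a constant factor $\tau\in(0,4)$. We find a number $\varepsilon_k(\tau)$ such that the steps are defined on all consistent problems if and only if $\varepsilon<\varepsilon_k(\tau)$. This number is zero for $\tau\ge2$, and above it the algorithm can stall even for a line and a disc. For $\tau<2$, with summable inertial terms and a mild condition on the other constraint, we prove weak convergence when $\varepsilon\le\varepsilon_k(\tau)/14$. For $k=2$ we determine the convergence threshold of this class of problems exactly, leaving only the borderline value undecided. Capping the later steps gives convergence under the same assumptions whenever $\tau\le2$ and $\varepsilon<1/(k-1)$.

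**MSC:** 47H09; 47J25; 90C25

**Keywords:** ball relaxation; split feasibility problem; self-adaptive stepsize; inertial algorithm; strong convexity

## 1. Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. The split feasibility problem (SFP) of Censor and Elfving [1] asks for

$$u\in C\quad\text{with}\quad Au\in Q. \tag{1.1}$$

Here $C=\{c\le0\}$ and $Q=\{q\le0\}$ are level sets of convex functions.

Byrne's CQ algorithm [2] solves (1.1) by means of the projections onto $C$ and $Q$. Yang [3] replaced these sets by half-spaces. Yu, Zhan and Wang [4], and then Wang and Yu [5] with an inertial term, used balls. At a point $w_n$, with $\zeta_n\in\partial c(w_n)$ and $\eta_n\in\partial q(Aw_n)$, the balls are

$$\widetilde C_n=\Big\{u: c(w_n)+\langle\zeta_n,u-w_n\rangle+\frac\alpha2\|u-w_n\|^2\le0\Big\},\tag{1.2}$$

$$\widetilde Q_n=\Big\{v: q(Aw_n)+\langle\eta_n,v-Aw_n\rangle+\frac\beta2\|v-Aw_n\|^2\le0\Big\}.\tag{1.3}$$

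López et al. [6] removed the need to know $\|A\|$ by using a stepsize of Polyak's type [7]. For the ball (1.3) their step is

$$s\mapsto s-\frac{\tau h_n(s)}{\|\nabla h_n(s)\|^2}\nabla h_n(s),\qquad h_n(s)=\frac12\|(I-P_{\widetilde Q_n})As\|^2. \tag{1.4}$$

Kitkuan and Muangchoo [8] apply (1.4) twice with the same ball before projecting onto $\widetilde C_n$, in the manner of the gradient-CQ algorithm of [9]. Their experiments use $\tau=2$.

The convergence proofs in [4, 5, 8] rest on the inclusions $C\subset\widetilde C_n$ and $Q\subset\widetilde Q_n$. The second is guaranteed when $\beta$ is at most the modulus of strong convexity $\mu$ of $q$. However, secant quotients of $\partial q$ and Rayleigh quotients of its Hessian estimate $\mu$ from above. This raises the following question: *how large an overestimate can the algorithm tolerate when it reuses the ball?*

The closest earlier work on balls with large curvature concerns moving ball methods for smooth constraints [10, 11]. These take one step per ball. An estimate of Singh and Necoara [11, Lemma 5] shows that the distance from $Aw_n$ to the ball is at most twice its distance to the corresponding half-space. Hence, for $\tau<2$, the first step (1.4) is an ordinary relaxed subgradient projection, whatever $\beta$ is. That argument says nothing about the second step, which starts away from the point where the ball was built.

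In this paper we show that the later steps behave very differently. Let $\varepsilon=\beta/\mu-1>0$, and suppose that each ball is used $k\ge2$ times. The results below hold under assumptions (A1)–(A3) of Section 3, and the convergence statements also need the usual summability condition on the inertial terms.

1. Division by zero in (1.4) is excluded on all problems exactly when $\varepsilon<\varepsilon_k(\tau)$, for an explicit number $\varepsilon_k(\tau)$. For example,
$$\varepsilon_2(\tau)=\frac{(2-\tau)_+}{\tau},\qquad \varepsilon_k(1)=\tan^2\frac{\pi}{2^k},\qquad \varepsilon_k(\tau)=0\quad(\tau\ge2).$$
If $\varepsilon>\varepsilon_k(\tau)$, the algorithm can stall at a non-solution from an open set of initial data. Thus at $\tau=2$ no overestimate is safe.
2. For $\tau<2$, the algorithm converges weakly when $\varepsilon\le\varepsilon_k(\tau)/14$.
3. For $k=2$ and $\tau<2$, we find a number $\varepsilon_*(\tau)$ such that the algorithm converges weakly when $\varepsilon<\varepsilon_*(\tau)$ and can cycle when $\varepsilon>\varepsilon_*(\tau)$. In the cycling example $\alpha$ is also an overestimate, which (A3) permits.
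4. If the later steps are capped by the first, then weak convergence holds for all $\tau\le2$ and $\varepsilon<1/(k-1)$.

The proof of the third result describes one iteration by a Gram matrix and then builds a worst case from that matrix. This idea comes from performance estimation [12].

## 2. Preliminaries

A convex function $q$ is $\mu$-strongly convex if

$$q(v')\ge q(v)+\langle\eta,v'-v\rangle+\frac\mu2\|v'-v\|^2\qquad\text{for all }v,v'\text{ and }\eta\in\partial q(v).$$

Continuous convex functions are weakly lower semicontinuous. We also use the following standard facts.

**Lemma 2.1.** [13] *Let $u,v$ belong to a Hilbert space, let $\kappa\in\mathbb R$, and let $B$ be closed and convex. Then*

(i) $\|\kappa u+(1-\kappa)v\|^2=\kappa\|u\|^2+(1-\kappa)\|v\|^2-\kappa(1-\kappa)\|u-v\|^2$;

(ii) $\|P_Bu-v\|^2\le\|u-v\|^2-\|P_Bu-u\|^2$ *if $v\in B$.*

**Lemma 2.2.** [13] *Let $\mathcal S\ne\emptyset$. Suppose that $\|u_n-u^*\|$ converges for each $u^*\in\mathcal S$ and that all weak cluster points of $\{u_n\}$ lie in $\mathcal S$. Then $\{u_n\}$ converges weakly to a point of $\mathcal S$.*

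**Lemma 2.3.** [14] *Let $\varphi_n,\vartheta_n\ge0$, $\sum\vartheta_n<\infty$ and $0\le\theta_n\le\theta<1$. If $\varphi_{n+1}\le\varphi_n+\theta_n(\varphi_n-\varphi_{n-1})+\vartheta_n$, then $\{\varphi_n\}$ converges.*

Throughout the paper,

$$\gamma=\frac\tau2,\qquad p=1-\gamma,\qquad m=\frac\mu\beta=\frac1{1+\varepsilon}\in(0,1).$$

We now define the two thresholds. For $\tau\ge2$, put $\varepsilon_k=0$. For $\tau<2$, the function $F(x)=px-\gamma/x$ is an increasing bijection from $(0,\infty)$ onto $\mathbb R$, and we put

$$G_0=0,\qquad G_j=F^{-1}(G_{j-1}),\qquad \varepsilon_k=G_{k-1}^{-2}.\tag{2.1}$$

Then $\varepsilon_2=p/\gamma$. For $\tau=1$ we have $F(\cot x)=\cot2x$, so $\varepsilon_k=\tan^2(\pi/2^k)$.

**Lemma 2.4.** *Let $\tau<2$ and $k\ge2$. Then*

$$p^{2k-3}\le\frac{\varepsilon_k}{1+\varepsilon_k}\le p^{2k-2}(3k)^{\gamma/p}.\tag{2.2}$$

*Moreover, the condition*

$$1-m<X:=\Big(\frac{2-\gamma}{2+\gamma}\Big)^2p^{2k-3}\tag{2.3}$$

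*implies $\varepsilon<\varepsilon_k$, and it holds whenever $\varepsilon\le\varepsilon_k/14$.*

*Proof.* Since $G_j^2\ge G_1^2=\gamma/p$ for $j\ge1$, we have

$$G_{j-1}^2=p^2G_j^2-2\gamma p+\gamma^2/G_j^2\le p^2G_j^2-\gamma p.$$

By induction,

$$G_j^2\ge\frac\gamma p\sum_{i=0}^{j-1}p^{-2i}\ge\frac{j\gamma}p,\qquad\text{and so}\qquad\varepsilon_k\le\frac{(2-\gamma)p^{2k-3}}{1-p^{2k-2}}.$$

Also $1+G_{j-1}^2=(1+G_j^2)(p^2+\gamma^2/G_j^2)$, which gives

$$\frac{\varepsilon_k}{1+\varepsilon_k}=\prod_{j=1}^{k-1}\Big(p^2+\frac{\gamma^2}{G_j^2}\Big).$$

The first factor equals $p$, and the $j$th lies between $p^2$ and $p^2(1+\gamma/(pj))$. This proves (2.2). Since $1-m=\varepsilon/(1+\varepsilon)$, condition (2.3) implies $\varepsilon<\varepsilon_k$.

Finally, (2.3) is equivalent to $\varepsilon<X/(1-X)$. From $(2-\gamma)/(2+\gamma)\ge p$ we get $1-X\le1-p^{2k-1}\le\frac32(1-p^{2k-2})$. Therefore

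$$\frac X{1-X}\ge\frac{2(2-\gamma)}{3(2+\gamma)^2}\,\varepsilon_k>\frac{\varepsilon_k}{14}.\qquad\blacksquare$$

For $\tau<2$, consider the compact convex set

$$K=\{(x,y): 0\le x\le1,\ y\le x,\ y^2\le(1-x)(x-\gamma y)\}.$$

On $K$ define

$$\omega=\frac\gamma2\big(1+(2-\gamma)y\big),\qquad Z=x(x-y),\qquad \Phi_\varepsilon=(1-\omega)^2-\frac{\varepsilon}{1+\varepsilon}\,\omega^2-\frac{\gamma\varepsilon}{p}Z.$$

The function $\Phi_\varepsilon$ is nonincreasing in $\varepsilon$. The second threshold is

$$\varepsilon_*=\sup\{\varepsilon\ge0:\ \min_K\Phi_\varepsilon>0\}.\tag{2.4}$$

**Lemma 2.5.** *Let $\tau<2$. On $K$ we have $|y|\le1$, $0\le\omega\le2\gamma/(2+\gamma)<2/3$ and $0\le Z\le2(1-\omega)$. Moreover,*

$$\frac{2-\tau}{6\tau}\le\varepsilon_*\le\Big(1-\frac\tau4\Big)^2\,\frac{2-\tau}{\tau}<\varepsilon_2.\tag{2.5}$$

*Proof.* The numbers $1-x$ and $x-\gamma y$ are nonnegative, so $2|y|\le1-\gamma y$. Hence $-1/(2-\gamma)\le y\le1/(2+\gamma)$, which gives the bounds on $y$ and $\omega$. Next,

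$$Z+2\omega=x^2+\gamma+y(1-p^2-x).$$

This is at most $x^2+\gamma+x(1-x)\le2$ if $y\ge0$, and at most $1+\gamma+p^2\le2$ if $y<0$.

The upper bound in (2.5) follows by evaluating $\Phi_\varepsilon$ at $(1,0)$. For $\varepsilon=p/(6\gamma)$ we have

$$\Phi_\varepsilon\ge(1-\omega)\Big(\frac23-\omega\Big)-\frac{p\,\omega^2}{6\gamma}\ge\frac{2p(4-3\gamma)}{3(2+\gamma)^2}>0,$$

because the middle expression is smallest at $\omega=2\gamma/(2+\gamma)$. ■

## 3. Main Results

Let $\mathcal S$ be the solution set of (1.1). We assume the following.

**(A1)** $\mathcal S\neq\emptyset$. The functions $c$ and $q$ are real-valued, continuous and convex, and their subdifferentials are bounded on bounded sets.

**(A2)** $q$ is $\mu$-strongly convex, and $\beta>\mu>0$.

**(A3)** $\alpha\ge0$, and either $c$ is $\alpha$-strongly convex or $\inf c<0$.

The first alternative in (A3) is the usual hypothesis, and it is automatic for $\alpha=0$. As in [11], an empty ball (1.2) or (1.3) is replaced by its centre.

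---

**Algorithm 1:** Inertial relaxed CQ algorithm with $k$ steps per ball.

**Initial:** Choose $k\ge2$, $\tau\in(0,4)$, $0\le\theta_n\le\theta<1$ and $u_0,u_1\in H_1$. Put $n=1$.

**Step 1.** Put $s_{n,1}=w_n=u_n+\theta_n(u_n-u_{n-1})$ and form (1.2) and (1.3).

**Step 2.** For $j=1,\dots,k$, obtain $s_{n,j+1}$ from $s_{n,j}$ by (1.4). The step is zero if $h_n(s_{n,j})=0$.

**Step 3.** Put $u_{n+1}=P_{\widetilde C_n}s_{n,k+1}$, increase $n$ by one, and return to Step 1.

---

The case $k=2$ is the algorithm of [8] with constant $\tau_n$. We say that the algorithm *breaks down* if $h_n(s_{n,j})>0$ and $\nabla h_n(s_{n,j})=0$ for some $n$ and some $j\le k$.

We first study a single iteration and drop the index $n$. The ball $\widetilde Q$ has centre $z=Aw-\eta/\beta$ and radius $r$, where $r^2=(\|\eta\|^2/\beta^2-2q(Aw)/\beta)_+$. Put

$$a_j=As_j-z,\qquad\rho_j=\|a_j\|,\qquad\ell_j=(\rho_j-r)_+,\qquad d_j=s_j-s_{j+1}.$$

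Then (1.4) becomes

$$d_j=t_jA^*a_j,\qquad t_j=\frac{\gamma\rho_j\ell_j}{\|A^*a_j\|^2},\tag{3.1}$$

with $t_j=0$ if $\ell_j=0$. Since $Ad_j=a_j-a_{j+1}$, we obtain

$$\begin{gathered}\|d_j\|^2=\gamma t_j\rho_j\ell_j,\qquad \nu_j:=\langle a_j,a_{j+1}\rangle=\rho_j(\rho_j-\gamma\ell_j),\\ \langle d_j,d_{j+1}\rangle=t_{j+1}(\nu_j-\rho_{j+1}^2).\end{gathered}\tag{3.2}$$

The *capped* algorithm replaces $t_j$ by $\min\{t_j,t_1\}$ for $j\ge2$. For this purpose, a quotient in (3.1) with positive numerator and zero denominator is read as $+\infty$.

Fix $u^*\in\mathcal S$ and write

$$e=A(w-u^*),\quad D=\sum_{j=1}^kd_j,\quad E=\sum_{j=1}^k\|d_j\|^2,\quad\Delta=\|w-u^*\|^2-\|s_{k+1}-u^*\|^2.$$

Our aim is the descent inequality

$$\Delta\ge\sigma E,\qquad\text{with }\sigma>0\text{ depending only on }k,\tau,\varepsilon.\tag{3.3}$$

If $q(Aw)\le0$, then all steps vanish. In Lemmas 3.1–3.4 we may therefore assume that $q(Aw)>0$, so that $\rho_1>r$. Dividing $A$, $z$ and $r$ by $\rho_1$ changes no $s_j$, so in those lemmas we also assume that $\rho_1=1$.

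Strong convexity and $q(Au^*)\le0$ then give

$$2\langle a_1,e\rangle\ge1-r^2+m\|e\|^2.\tag{3.4}$$

In particular $A^*a_1\ne0$, so the first step is always defined. Completing the square in (3.4) gives

$$\|me-a_1\|\le\bar r:=\sqrt{1-m+mr^2}.\tag{3.5}$$

**Lemma 3.1.** *If $\varepsilon<\varepsilon_k$, then Algorithm 1 does not break down.*

*Proof.* The hypothesis forces $\tau<2$. Suppose that the first breakdown occurs at step $j\le k$, so that $A^*a_j=0$ and $b^2:=\rho_j^2-r^2>0$, with $b>0$.

Let $P$ be the orthogonal projection onto the closure of the range of $A$, and put $g_i=\|Pa_i\|$. Then $g_j=0$. The vector $(I-P)a_i$ does not depend on $i$, so $\rho_i^2-r^2=g_i^2+b^2$ for $i\le j$.

By (3.4), $2g_1\|e\|\ge g_1^2+b^2+m\|e\|^2$. Hence $g_1^2\ge m(g_1^2+b^2)$, that is,

$$g_1/b\ge\varepsilon^{-1/2}>G_{k-1}.$$

For $i<j$, (3.2) and $\rho_i\ell_i\le\rho_i^2-r^2$ give

$$g_ig_{i+1}\ge\langle Pa_i,Pa_{i+1}\rangle=g_i^2-\gamma\rho_i\ell_i\ge pg_i^2-\gamma b^2.$$

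Thus $g_{i+1}/b\ge F(g_i/b)$. By induction, $g_j/b>G_{k-j}\ge0$, a contradiction. ■

**Lemma 3.2.** *If $\tau<2$ and (2.3) holds, then (3.3) holds.*

*Proof.* The steps are defined by Lemmas 2.4 and 3.1. From (3.5) and $a_1=a_j+A\sum_{i<j}d_i$, we have

$$m\langle d_j,w-u^*\rangle=t_j\langle a_j,me\rangle\ge t_j\rho_j(\rho_j-\bar r)+\sum_{i<j}\langle d_i,d_j\rangle.$$

Since $\bar r$ is a convex function of $r\in[0,1]$, we have $\bar r\le r+\sqrt{1-m}\,\ell_1$. Sum over $j$, and use $\Delta=2\langle D,w-u^*\rangle-\|D\|^2$ and (3.2). This gives

$$m\Delta\ge(1-m)\|D\|^2+\Big(\frac2\gamma-1\Big)E-2\sqrt{1-m}\;\ell_1\sum_{j=1}^kt_j\rho_j.\tag{3.6}$$

It remains to bound the last sum. The inequality $\nu_j\le\rho_j\rho_{j+1}$ gives $\ell_{j+1}\ge p\ell_j>0$. Also

$$\nu_j=(r+\ell_j)(r+p\ell_j)\ge(r+\sqrt p\,\ell_j)^2.$$

Hence, for $1\le j<k$,

$$\begin{aligned}\frac2\gamma\|d_{j+1}\|^2+\langle d_j,d_{j+1}\rangle&=t_{j+1}\big(\rho_{j+1}^2+\nu_j-2r\rho_{j+1}\big)\\&\ge2t_{j+1}\rho_{j+1}(\sqrt{\nu_j}-r)\\&\ge2p^{k-3/2}\ell_1t_{j+1}\rho_{j+1}.\end{aligned}$$

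Together with $\frac2\gamma\|d_1\|^2=2\ell_1t_1\rho_1$, these inequalities yield

$$2p^{k-3/2}\ell_1\sum_{j=1}^kt_j\rho_j\le\Big(\frac2\gamma+1\Big)E.$$

Substituting in (3.6), we obtain

$$\gamma m\Delta\ge\Big(2-\gamma-(2+\gamma)\frac{\sqrt{1-m}}{p^{k-3/2}}\Big)E.$$

The coefficient of $E$ is positive by (2.3). ■

**Lemma 3.3.** *If $k=2$, $\tau<2$ and $\varepsilon<\varepsilon_*$, then (3.3) holds.*

*Proof.* By (2.5), $\varepsilon<\varepsilon_2$. Thus the steps are defined and $\gamma<m$. Write $\ell=1-r$ and $\nu=\nu_1=p+\gamma r$, and note that $\rho_2\ge\nu>r$. Put

$$\xi=t_1a_1+t_2a_2,\quad\Pi=\langle\xi,a_1\rangle=t_1+t_2\nu,\quad x=\frac{t_2\nu}\Pi,\quad y=\frac{\langle d_1,d_2\rangle}{\gamma\ell\Pi}.$$

Then $D=A^*\xi$, and (3.2) gives $t_2\rho_2^2=\Pi(x-\gamma\ell y)$. Consequently,

$$\begin{aligned}\|d_1\|^2&=\gamma\ell\Pi(1-x),\\ \|d_2\|^2&\le\gamma t_2(\rho_2^2-r\nu)=\gamma\ell\Pi(x-\gamma y),\\ \|\xi\|^2&=\Pi^2+t_2^2(\rho_2^2-\nu^2)=\Pi^2\Big(1+\frac{\gamma\ell}{\nu}x(x-y)\Big).\end{aligned}\tag{3.7}$$

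The last line shows that $y\le x$. The Cauchy–Schwarz inequality for $d_1,d_2$ then shows that $(x,y)\in K$. Moreover,

$$\|D\|^2\le2\ell\Pi\omega,\qquad E\le\gamma\ell\Pi(1-\gamma y)\le2\ell\Pi.$$

By (3.5),

$$m\Delta=2\langle\xi,me\rangle-m\|D\|^2\ge2\Pi(U-V),$$

where $U=1-m\ell\omega\in(0,1]$ and $V=\bar r\sqrt{1+\gamma\ell Z/\nu}$. Since $\bar r^2=1-m\ell(1+r)=m(\varepsilon+r^2)$, we find

$$U^2-V^2=m\ell\,\Gamma(r),\qquad\Gamma(r)=1+r-2\omega+m(1-r)\omega^2-\gamma Z\,\frac{\varepsilon+r^2}{p+\gamma r}.\tag{3.8}$$

Now fix $(x,y)$ and regard $\Gamma$ as a function on $[0,1]$. It is concave, because $Z\ge0$ and $(\varepsilon+r^2)/(p+\gamma r)$ is convex. By (2.4) and Lemma 2.5, its endpoint values satisfy

$$\Gamma(0)=\Phi_\varepsilon(x,y)\ge\min_K\Phi_\varepsilon>0,$$

$$\Gamma(1)=2(1-\omega)-\frac\gamma mZ\ge\frac23\Big(1-\frac\gamma m\Big)>0.$$

Hence $\Gamma\ge\sigma_0$ on $[0,1]$, where $\sigma_0>0$ depends only on $\tau$ and $\varepsilon$. It follows that $0\le V<U\le1$, so $2(U-V)\ge U^2-V^2$. Therefore $\Delta\ge\sigma_0\ell\Pi\ge\sigma_0E/2$. ■

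**Lemma 3.4.** *If $\tau\le2$ and $\varepsilon<1/(k-1)$, then (3.3) holds for the capped algorithm.*

*Proof.* Let $t_j$ now denote the capped values, so that $t_j\le t_1$ and $\|d_j\|^2\le t_j\rho_j\ell_j$. Put $e_j=A(s_j-u^*)$. The vector $a_j-e_j=a_1-e$ does not depend on $j$, and (3.4) gives

$$\|a_j-e_j\|^2\le r^2+(1-m)\|e\|^2.\tag{3.9}$$

It follows that

$$\begin{aligned}\|s_j-u^*\|^2-\|s_{j+1}-u^*\|^2&=2t_j\langle a_j,e_j\rangle-\|d_j\|^2\\&\ge t_j\big(r\ell_j+\|e_j\|^2-(1-m)\|e\|^2\big).\end{aligned}$$

Let $W=\sum_jt_j(r\ell_j+\|e_j\|^2)$. Then $\sum_jt_j\|e\|^2\le kt_1\|e\|^2\le kW$, and so

$$\Delta\ge\big(1-k(1-m)\big)W.$$

The coefficient is positive because $\varepsilon<1/(k-1)$. Finally, (3.9) gives $\ell_j\le\|e_j\|+\|e\|$. Hence $E\le\sum_jt_j(r\ell_j+\ell_j^2)\le(2+2k)W$. ■

**Theorem 3.5.** *Assume (A1)–(A3) and $\sum_n\theta_n\|u_n-u_{n-1}\|^2<\infty$. In each of the following cases the algorithm does not break down, and $\{u_n\}$ converges weakly to a point of $\mathcal S$:*

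(a) *$\tau<2$ and (2.3) holds, which is the case if $\varepsilon\le\varepsilon_k/14$;*

(b) *$k=2$, $\tau<2$ and $\varepsilon<\varepsilon_*$;*

(c) *the steps are capped, $\tau\le2$ and $\varepsilon<1/(k-1)$.*

*Proof.* By Lemmas 3.1–3.4, the steps are defined and (3.3) holds. We may take $\sigma\le1$. Put $\bar s_n=s_{n,k+1}$ and $N_n=E_n+\|\bar s_n-u_{n+1}\|^2$. Then

$$\|u_{n+1}-w_n\|^2\le(k+1)N_n.$$

We first show that there are $\kappa_n\in[0,1]$ with

$$\|u_{n+1}-u^*\|^2\le\|w_n-u^*\|^2-\sigma\kappa_nN_n\qquad(u^*\in\mathcal S).\tag{3.10}$$

If $c$ is $\alpha$-strongly convex, then $C\subset\widetilde C_n$, and Lemma 2.1(ii) gives (3.10) with $\kappa_n=1$.

Otherwise $\alpha>0$. Let $o_n=w_n-\zeta_n/\alpha$ and $R_n$ be the centre and radius of $\widetilde C_n$, so that $\alpha^2R_n^2=(\|\zeta_n\|^2-2\alpha c(w_n))_+$. The subgradient inequality gives

$$\|o_n-u\|^2\le\|w_n-u\|^2+R_n^2+\frac2\alpha c(u)\qquad(u\in H_1).\tag{3.11}$$

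We have $u_{n+1}=\kappa_n\bar s_n+(1-\kappa_n)o_n$, where $\kappa_n=1$ if $\bar s_n\in\widetilde C_n$, and $\kappa_n=R_n/\|\bar s_n-o_n\|$ otherwise. Lemma 2.1(i) and (3.11) yield

$$\|u_{n+1}-u^*\|^2\le\kappa_n\|\bar s_n-u^*\|^2+(1-\kappa_n)\|w_n-u^*\|^2-\kappa_n\|\bar s_n-u_{n+1}\|^2.$$

Now (3.10) follows from (3.3).

Let $\varphi_n=\|u_n-u^*\|^2$. By Lemma 2.1(i),

$$\|w_n-u^*\|^2\le\varphi_n+\theta_n(\varphi_n-\varphi_{n-1})+2\theta_n\|u_n-u_{n-1}\|^2.$$

By (3.10) and Lemma 2.3, $\{\varphi_n\}$ converges and $\kappa_nN_n\to0$. The sequences $u_n,w_n,\bar s_n,\zeta_n,\eta_n$ are bounded, and $w_n-u_n\to0$.

We next prove that

$$N_n\to0\qquad\text{and}\qquad\limsup_n c(w_n)\le0.\tag{3.12}$$

Whenever the set (1.2) is nonempty, it contains $u_{n+1}$, and so

$$c(w_n)\le\|\zeta_n\|\,\|u_{n+1}-w_n\|.\tag{3.13}$$

This proves (3.12) if $c$ is $\alpha$-strongly convex.

In the other case, choose $\hat u$ with $c(\hat u)=-\delta<0$, and choose $M>\sup_n\|w_n-\hat u\|$. Then $M\|\zeta_n\|\ge c(w_n)+\delta$. Call $n$ *good* if $c(w_n)\le\delta':=\delta^2/(16\alpha M^2)$. Distinguishing whether or not $c(w_n)\le-\delta/2$, we find for good $n$ that

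$$\alpha^2R_n^2\ge\min\{\alpha\delta,\ \delta^2/(8M^2)\}.$$

Hence $\kappa_n$ is bounded away from zero on the good indices, and (3.12) holds along them. Along these indices we also have $w_{n+1}-w_n\to0$. Since $c$ is Lipschitz on bounded sets, every sufficiently large good index is followed by a good index.

It remains to exclude the possibility that no large index is good. In that case $\|u_{n+1}-w_n\|$ is eventually bounded away from zero. This follows from (3.13) if (1.2) is nonempty, and from $\|u_{n+1}-w_n\|=\|\zeta_n\|/\alpha\ge\delta/(\alpha M)$ if it is empty. Thus $\kappa_n\to0$, and therefore $R_n\to0$ and $u_{n+1}-o_n\to0$. Then (3.11) gives

$$\|u_{n+1}-\hat u\|^2\le\|u_n-\hat u\|^2-\delta/\alpha$$

for all large $n$, which is impossible. This proves (3.12).

Finally, suppose that $q(Aw_n)>0$, and use the notation of (3.1) without normalization. We have $\ell_1\le\|A\|\|d_1\|/\gamma$. If (1.3) is nonempty, then $q(Aw_n)=\frac\beta2(\rho_1^2-r^2)\le\|\eta_n\|\ell_1$. If it is empty, then $q(Aw_n)\le\|\eta_n\|\|e\|=\beta\ell_1\|e\|$. Hence $\limsup_nq(Aw_n)\le0$.

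By weak lower semicontinuity, all weak cluster points of $\{u_n\}$ lie in $\mathcal S$. Lemma 2.2 completes the proof. ■

The next theorem shows that Lemma 3.1 is exact, and that Theorem 3.5(a) is optimal up to the factor $14$.

**Theorem 3.6.** *Let $k\ge2$, $\tau\in(0,4)$ and $\alpha\ge0$. Consider problems satisfying (A1)–(A3) in which $A:\mathbb R\to\mathbb R^2$ is given by $Au=(u,0)$, the set $Q$ is a disc, and $c$ is $\alpha$-strongly convex.*

(i) *If $\varepsilon\ge\varepsilon_k$, then Algorithm 1 breaks down on such a problem for some initial data.*

(ii) *If $\varepsilon>\varepsilon_k$, then there are such a problem, with a strictly feasible point, and a point $w\notin\mathcal S$ with the following property. For all $u_0,u_1$ near $w$ and every choice of $\{\theta_n\}$, we have $u_n=w$ for all $n\ge2$. No empty ball occurs.*

*Proof.* Take $r\in[0,1)$ and $g>0$ with

$$m(1-r^2)\le g^2<1-r^2.\tag{3.14}$$

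Put $b=\sqrt{1-g^2}>r$ and $w=g/m$, and define

$$q(v)=\frac\mu2\Big(v_1^2+\Big(v_2+\frac bm\Big)^2-\frac{1-m+mr^2}{m^2}\Big).$$

Let $c(u)=\frac\alpha2(u^2-w^2)$ if $\alpha>0$, and $c(u)=|u|-w$ if $\alpha=0$. Then $0\in\mathcal S$, and $0$ is strictly feasible if the first inequality in (3.14) is strict.

At the point $w$ we have $a_1=(g,b)$ and $2q(Aw)/\beta=1-r^2>0$. Thus $w\notin\mathcal S$, and the ball has radius $r$. The steps give $a_j=(g_j,b)$ and $s_j=w+g_j-g$, where

$$g_1=g,\qquad g_{j+1}=f(g_j),\qquad f(x)=x-\gamma\,\frac{x^2+b^2-r\sqrt{x^2+b^2}}{x}.$$

Breakdown means that $g_j=0$ for some $j\le k$. Since $b>r$, we have $f(x)\to\mp\infty$ as $x\to0\pm$, locally uniformly in the parameters.

In each of three cases we find parameters giving breakdown. When $\varepsilon>\varepsilon_k$, we also find parameters that satisfy (3.14) strictly and for which

$$g_1,\dots,g_k\ne0\qquad\text{and}\qquad g_{k+1}>g.\tag{3.15}$$

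*Case 1: $\gamma<1$.* Take $r=0$ and $g^2=1/(1+\varepsilon_k)\ge m$. Then $f(x)=bF(x/b)$ and $g/b=G_{k-1}$, so $g_k=0$. If $\varepsilon>\varepsilon_k$, we may decrease $g$ slightly. Then $g_1,\dots,g_{k-1}$ stay positive and $g_k$ becomes small and negative, which gives (3.15).

*Case 2: $\gamma>1$.* Choose $\gamma-1<r<\min\{1,\gamma/m-1\}$ and $g^2=\gamma(1-r)$. Then (3.14) holds strictly, and $g_2=g-\gamma(1-r)/g=0$. Small changes of $g$ make $|g_3|$ arbitrarily large, with either sign of $g_3$. Since $f(x)/x\to1-\gamma\ne0$ as $|x|\to\infty$, one of the two signs gives (3.15).

*Case 3: $\gamma=1$.* Fix $g^2\in(m,1)$ and vary $r\in(0,b)$. Now

$$f(x)=\frac{r\sqrt{x^2+b^2}-b^2}{x},\qquad g_2=\frac{r-b^2}{g}.$$

Breakdown occurs at $r=b^2$, where $g_2$ changes sign.

We claim that for each $j\ge3$ there is an open subinterval of $(b^2,b)$ on which $g_1,\dots,g_{j-1}$ do not vanish, $g_j$ takes both signs, and $|g_j|\to\infty$ at one endpoint. For $j=3$ the whole interval works, since $g_3\to-\infty$ as $r\downarrow b^2$ and $g_3>0$ near $r=b$.

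Given such an interval for $j$, restrict it to the part between that endpoint and the nearest zero of $g_j$. There $g_j$ has constant sign. Since $f(x)\to\pm r$ as $x\to\pm\infty$, the number $g_{j+1}$ has the same sign as $g_j$ near the first endpoint. At the other endpoint it tends to infinity with the opposite sign. This proves the claim.

Thus, for every $k\ge2$, the number $g_k$ changes sign on a compact parameter interval on which the earlier terms do not vanish. It takes arbitrarily small negative values there, which gives (3.15).

In all three cases, continuity lets us arrange (3.15) with $r>0$. Then $s_{k+1}>w$. By continuity again, whenever $w_n$ is near $w$, the ball has positive radius, the steps are defined, and $s_{n,k+1}>w$. For such $w_n$ the set $\widetilde C_n$ is $[-w,w]$ or $(-\infty,w]$, so $u_{n+1}=w$. If $u_0,u_1$ are close enough to $w$, this applies to every $n\ge1$. ■

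For $k=2$, the bound in Theorem 3.5(b) cannot be increased.

**Theorem 3.7.** *Let $k=2$, $\tau<2$, $\varepsilon>\varepsilon_*$ and $\alpha>0$. There is a problem in $H_1=H_2=\mathbb R^2$ satisfying (A1)–(A3), with $A$ invertible and with a strictly feasible point $u^*$, on which Algorithm 1 with $\theta_n=0$ has an orbit of period two. At one point of this orbit, the two gradient steps together increase the distance to $u^*$.*

*Proof.* Choose $\varepsilon'\in(\varepsilon_*,\varepsilon)$ and a point of $K$ where $\Phi_{\varepsilon'}\le0$. There $\omega$ and $Z$ are not both zero, so $\Phi_\varepsilon<0$. The convex set $K$ has the interior point $(1/2,0)$. Hence $\Phi_\varepsilon(x,y)<0$ at some interior point, where

$$0<x<1,\qquad y<x,\qquad y^2<(1-x)(x-\gamma y).$$

Put $t_1=1-x$, $t_2=x/p$ and $\rho_2^2=p(x-\gamma y)/x>p^2$, and let

$$a_1=(1,0),\qquad a_2=\big(p,\sqrt{\rho_2^2-p^2}\big).$$

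Choose linearly independent $d_1,d_2\in\mathbb R^2$ with

$$\|d_1\|^2=\gamma(1-x),\qquad\langle d_1,d_2\rangle=\gamma y,\qquad\|d_2\|^2=\gamma(x-\gamma y).$$

Define an invertible matrix $A$ by $A^*a_j=d_j/t_j$. Taking inner products with $a_1$ and $a_2$ shows that $Ad_1=a_1-a_2$. We also have $t_j=\gamma\|a_j\|^2/\|A^*a_j\|^2$.

Let

$$q(v)=\beta\Big(\frac12+\langle a_1,v\rangle+\frac m2\|v\|^2\Big),\qquad\text{so that}\quad Q=\{v:\|mv+a_1\|\le\sqrt{1-m}\}.$$

At $w=0$ the ball (1.3) is $\{-a_1\}$. The two steps are therefore $d_1$ and $d_2$, and $s_3=-D$, where $D=d_1+d_2$ and $\|D\|^2=2\omega$. Formulas (3.7) and (3.8) hold with $r=0$ and $\Pi=1$. Since $\Gamma(0)=\Phi_\varepsilon<0$, we have $U<V$, that is,

$$1-m\omega<\sqrt{1-m}\,\|\xi\|.\tag{3.16}$$

Put $\psi(u)=-\langle D,u\rangle/\|D\|^2=-\langle\xi,Au\rangle/(2\omega)$. On $\{u:q(Au)<0\}$, the values of $\psi$ fill the open interval with endpoints

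$$\frac{1\pm\sqrt{1-m}\,\|\xi\|}{2m\omega}.$$

The upper endpoint exceeds $1/2$, and the lower one is less than $1/2$ by (3.16). Choose $u^*$ with $q(Au^*)<0$ and $0<\psi(u^*)<1/2$. Then

$$\|s_3-u^*\|^2-\|w-u^*\|^2=\|D\|^2\big(1-2\psi(u^*)\big)>0.$$

Finally, let

$$c(u)=\alpha\|D\|^2\Big(\Big|\psi(u)-\frac14\Big|-\frac14\Big).$$

Then $c(u^*)<0$. At $0$, the ball (1.2) has centre $-D$ and radius $\|D\|$, so the next iterate is $-D$. At $-D$, the ball (1.2) is $\{0\}$, and the gradient steps are defined because $A$ is invertible. Hence the iterates alternate between $0$ and $-D$. ■

**Remark 3.8.** The function $c$ in Theorem 3.7 is not strongly convex. If $c$ is required to be $\alpha$-strongly convex, our results place the convergence threshold for $k=2$ between $\varepsilon_*$ and $\varepsilon_2$. By (2.5), these differ by a factor of at most $6$.

**Remark 3.9.** Let $\tau\to0$ and $k\tau\to s\in(0,\infty)$. Both bounds in (2.2) and the number $X$ in (2.3) tend to $\exp(-s)$. In this limit Theorems 3.5(a) and 3.6 meet at the threshold $\mu/\beta=1-\exp(-s)$.

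## 4. Application

Suppose that a sparse signal $u\in\mathbb R^N$ is observed through a matrix $\Upsilon$, and that the data $\Psi\in\mathbb R^M$ contain noise with positive definite covariance $\Sigma$. Recovery can be posed as (1.1) with $A=\Upsilon$ and

$$c(u)=\|u\|_1-T,\qquad q(v)=\frac12\langle\Sigma^{-1}(v-\Psi),v-\Psi\rangle-\delta,\tag{4.1}$$

where $T>0$ and $\delta\ge0$. The modulus of $q$ is $\mu=1/\|\Sigma\|$. The power method estimates $\|\Sigma\|$ from below, so it typically produces $\beta>\mu$. Since $\inf c=-T<0$, assumption (A3) holds for every $\alpha\ge0$. Theorem 3.5 and (2.5) give the following.

**Corollary 4.1.** *Suppose that problem (4.1) is consistent, $k=2$, $\alpha\ge0$ and $\sum_n\theta_n\|u_n-u_{n-1}\|^2<\infty$. Then $\{u_n\}$ converges to a solution in each of the following cases:*

(i) *$\tau<2$ and $1<\beta\|\Sigma\|<1+\dfrac{2-\tau}{6\tau}$;*

(ii) *the second step is capped, $\tau\le2$ and $1<\beta\|\Sigma\|<2$.*

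The cap cannot be dropped from (ii). Take $\tau=2$, $N=1$, $M=2$, $\Upsilon u=(u,0)$, $\Psi=(0,-1)$, $\Sigma=I$ and $\delta=1$. Then $\Upsilon u\in Q$ exactly when $|u|\le1$. For any $\beta>1$, let

$$w=\sqrt{\frac{\beta+1}{\beta-1}}>1.$$

At $w$ the ball (1.3) is a single point. Each step acts on the first coordinate of $a_j$ by $x\mapsto-1/(\beta^2x)$, so the second step exactly undoes the first. With $\alpha=0$, $T\ge w$ and $u_0=u_1=w$, the algorithm stays at this non-solution forever. This is a worst-case example, and we make no claim about random sensing matrices.

## 5. Conclusions

Reusing a ball makes the self-adaptive relaxed CQ algorithm sensitive to the curvature parameter of that ball. For $\tau\ge2$, every overestimate of the modulus fails on some problem. For $\tau<2$, the tolerated relative error lies between $\varepsilon_k/14$ and $\varepsilon_k$, and it decays geometrically in the number of steps. For two steps the threshold under (A1)–(A3) is exactly $\varepsilon_*$. When $\tau\le2$, capping the later steps restores a tolerance of at least $1/(k-1)$ without any extra evaluation of $q$ or $A$. We have not decided the borderline case $\varepsilon=\varepsilon_*$, nor found the exact convergence threshold for $k\ge3$ and $\tau<2$.
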